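\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\NA}{\mathsf{NA}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\fmax}{f^{\max}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sse}{\subseteq}

\title{Tight Adaptivity Gaps for Stochastic Probing:\\
Maxima of Submodular and Linear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
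\maketitle

\begin{abstract}
In stochastic probing, each of $n$ elements is active independently with a known probability. We probe a sequence of elements, subject to a prefix-closed constraint, and receive the value of the best subset of those found active. The adaptivity gap measures what is lost by fixing all the probes in advance. Gupta, Nagarajan and Singla showed that it is constant for submodular objectives. For XOS objectives of width $W$, which are maxima of $W$ linear functions, they placed it between $\Omega(\log W/\log\log W)$ and $O(\log W)$.

We show that the gap for width $W$ is $(1+o(1))\ln W/\ln\ln W$. The same bound holds for a maximum of $W$ non-negative \emph{submodular} functions, monotone or not. For XOS functions under a cardinality or matroid constraint, the gap is $(\frac12+o(1))\ln W/\ln\ln W$. We also find the joint dependence on the width and the number of elements: for $n\le W\le 2^n$, the gap for XOS functions is $\Theta\big(\frac{\log n}{\log\log n}\,(1+\log\frac{\log W}{\log n})\big)$, and a cardinality constraint suffices for the lower bound.
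\end{abstract}

\section{Introduction}

We often have to assemble a valuable set of elements without knowing which ones are available. In the \emph{stochastic probing} model, each element $e$ is \emph{active} with a known probability $p_e$, independently of the rest, and a \emph{probe} of $e$ reveals whether it is. A constraint specifies which sequences of probes are allowed. When the probing ends, we choose a set $T$ of elements that were found active and receive $f(T)$.

As an example, think of a firm that will staff one of $W$ possible projects. It has time to approach only some of the candidates, and each of them may or may not be available. A team $T$ is worth $f_i(T)$ to project $i$, where $f_i$ is submodular because skills overlap. The project is chosen last, so the objective is $f=\max_i f_i$. Early answers are useful here. They suggest which project is likely to win, and hence whom to approach next.

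A strategy that uses such information is \emph{adaptive}, and describing it may take exponential space. A \emph{non-adaptive} strategy is a single list of probes. The ratio between the best expected values of the two kinds is the \emph{adaptivity gap}. For one submodular function it is a constant. Our question is: \emph{how fast does the adaptivity gap grow when the objective is a maximum of $W$ such functions?}

\subsection{Our Results}

Our starting point is the work of Gupta, Nagarajan and Singla~\cite{GNS17} on \emph{prefix-closed} constraints, where the only requirement is that prefixes of allowed sequences be allowed. They bounded the gap by $3$ for monotone submodular functions and by $40$ for non-negative ones. For monotone XOS functions of \emph{width} $W$, meaning maxima of $W$ non-negative linear functions, they proved an upper bound of $O(\log W)$ and a lower bound of $\Omega(\log W/\log\log W)$. Bradac, Singla and Zuzic~\cite{BSZ19} later replaced the $3$ by the optimal constant $2$. To our knowledge, the bounds in terms of $W$ have not been improved.

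Throughout, $o(1)$ denotes a quantity that tends to zero as $W\to\infty$, uniformly over instances.

\paragraph{Maxima of Submodular Functions.}
Our first theorem determines the dependence on $W$, including the leading constant. It applies to a class containing all three classes above.

\begin{theorem}[Prefix-Closed Constraints]\label{thm:main}
Let $f$ be the maximum of $W$ non-negative submodular functions, not necessarily monotone. Under any prefix-closed constraint, the adaptivity gap is at most
\[ (1+o(1))\,\frac{\ln W}{\ln\ln W}. \]
Conversely, a gap of $(1-o(1))\ln W/\ln\ln W$ occurs for a monotone XOS function of width at most $W$, on at most $W$ elements, under a downward-closed constraint.
\end{theorem}

Writing a single submodular function in XOS form can take exponential width, so an XOS bound alone would not imply this. For XOS functions the bound is also algorithmic. An \emph{$\alpha$-approximate linear oracle} takes non-negative weights on the elements and returns an allowed sequence with at least $1/\alpha$ of the maximum weight.

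\begin{theorem}\label{thm:alg}
Given the $W$ linear functions of a monotone XOS function, and an $\alpha$-approximate linear oracle with $\alpha\le(\ln W)^{o(1)}$, one can find a non-adaptive strategy whose value is at least $(1-o(1))\ln\ln W/\ln W$ times the adaptive optimum. This takes polynomial time and at most $n+W$ oracle calls.
\end{theorem}

\paragraph{Matroid Constraints.}
For cardinality constraints, the lower bound of~\cite{GNS17} is only $\Omega(\log W/(\log\log W)^2)$. We show that such constraints reduce the worst-case gap by a factor of two, asymptotically, and by no more.

\begin{theorem}[Matroid Constraints]\label{thm:matroid}
Let $f$ be a monotone XOS function of width at most $W$. If the probing constraint is a matroid, or an intersection of a fixed number of matroids, then the adaptivity gap is at most
\[ \Big(\frac12+o(1)\Big)\frac{\ln W}{\ln\ln W}. \]
Conversely, a gap of $(\frac12-o(1))\ln W/\ln\ln W$ occurs on at most $W$ elements under a cardinality constraint.
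\end{theorem}

\paragraph{XOS Functions of Large Width.}
On $n$ elements the width can be exponential in $n$, and then a bound in $W$ alone is weak. Li, Liu and Zhang~\cite{LLZ25} proved that the gap is $O(\log^2 n/\log\log n)$ at any width. Rubinstein and Singla~\cite{RS26} gave a lower bound of $\Omega((\log n/\log\log n)^2)$, using a specially designed downward-closed constraint. Our last theorem gives the order of the gap for every pair $(n,W)$.

\begin{theorem}[All Widths]\label{thm:all}
Let $n\ge16$ and $16\le W\le 2^n$. The largest adaptivity gap over monotone XOS functions of width at most $W$ on at most $n$ elements is
\[
\Theta\Big(\frac{\ln W}{\ln\ln W}\Big)\ \text{ if } W\le n,
\qquad
\Theta\Big(\frac{\ln n}{\ln\ln n}\cdot\Big(1+\ln\frac{\ln W}{\ln n}\Big)\Big)\ \text{ if } W\ge n.
\]
The upper bounds hold for all prefix-closed constraints, and the lower bounds hold for cardinality constraints.
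\end{theorem}

For instance, the gap is $\Theta(\log n)$ at width $n^{\ln n}$. At every width, cardinality constraints are within a constant factor of the worst prefix-closed constraints.

\subsection{Our Techniques}

Our bounds in terms of $W$ come from placing weights on the nodes of the optimal decision tree. A node's weight is known before its element is probed. So if every path has small mean weight, the weight of the active nodes has a Poisson-type tail. Both \cite{GNS17} and our proof separate large elements from small ones and then use a martingale. We put the threshold just above the \emph{non-adaptive} optimum, which makes the large elements negligible.

For a submodular function, the weight of a node is its expected marginal value with respect to a greedy solution, built from an independent sample of the earlier elements. Comparing with an independent sample is the idea behind \cite{GNS17,BSZ19}. By averaging over the sample first, we get a bound on \emph{every} path, and this is what allows a maximum over $W$ functions. To handle non-monotonicity we thin the sample, as in the sampled greedy algorithm of Feldman, Harshaw and Karbasi~\cite{FHK17}. The thinning rate only enters inside a logarithm, so the leading constant is unaffected.

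Under a matroid constraint, a non-adaptive strategy can make many separate attempts to find two valuable active elements of the same linear function. We take an optimal packing of such attempts and turn it into prices on the tree, using the exchange prices of Kleinberg and Weinberg~\cite{KW12}. Expensive nodes contribute little. Among cheap nodes, those with a coefficient noticeably above one half have very small total probability, apart from one exception per linear function. This doubles the exponent in the tail bound.

The lower bound for large width has many stages of decreasing weights, and each stage encodes the outcomes of the earlier ones. This plan is due to Rubinstein and Singla~\cite{RS26}. For the prophet problem, Zhang~\cite{Zha26} uses codes that protect older stages more strongly, so that the overlaps form a convergent series, and our codes have the same feature. Those constructions rely on the distance between two codewords. Under a cardinality constraint, a strategy may spread its probes over many codewords and may spend them all in one stage. We deal with the first problem through list recovery, and with the second by splitting elements so that all stages cost the same.

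\subsection{Related Work}

Adaptivity gaps for packing problems go back to Dean, Goemans and Vondr\'ak~\cite{DGV08}. The probing framework was developed in \cite{GN13,GNS16}. For monotone submodular functions under a matroid constraint, the gap is $e/(e-1)$~\cite{AN16}. Probing with norm objectives is studied in \cite{PRS23,KMS24,LLZ25}. In particular, Kesselheim, Molinaro and Singla~\cite{KMS24} bound the gap by $O(p)$ for $p$-supermodular norms, which again gives $O(\log W)$ at width $W$.

Apart from textbook facts, we use two results without proof. One is a sampling lemma from~\cite{BFNS14} (Lemma~\ref{lem:bfns}). The other is the bound of~\cite{LLZ25} for $0/1$ coefficients (Theorem~\ref{thm:llz}), which is needed only for the upper bound in Theorem~\ref{thm:all} when $W>n$.

\section{Preliminaries and Notation}

The ground set is $X$, and $A\sse X$ is the random set of active elements. All set functions vanish on $\emptyset$, except in Lemma~\ref{lem:bfns}. We write $f(e)=f(\{e\})$ and $f_S(e)=f(S\cup\{e\})-f(S)$. A function is \emph{submodular} if $f_S(e)\ge f_T(e)$ whenever $S\sse T$ and $e\notin T$. It is \emph{monotone XOS of width at most $W$} if $f(S)=\max_{i\le W}a_i(S)$, where $a_i(S)=\sum_{e\in S}a_i(e)$ and $a_i(e)\ge0$. Let $\fmax(S)=\max_{T\sse S}f(T)$. We abbreviate $\ell:=\ln W$.

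A set is \emph{feasible} if it is the set of elements of an allowed sequence. The non-adaptive optimum is
\[ \NA:=\max_{S\text{ feasible}}\val(S),\qquad\text{where}\quad \val(S):=\E[\fmax(A\cap S)]. \]

\paragraph{Adaptive Strategies.}
An adaptive strategy is a binary tree $\T$. Each internal node $v$ probes an element $e_v$, and the outcome determines the next node; we write $p_v=p_{e_v}$. A \emph{path} in $\T$ always runs from the root to a leaf. Its elements are distinct and form an allowed sequence, and we identify its internal nodes with their elements. Running $\T$ produces a random path $P$, whose set of active nodes we call $A_P$. The adaptive optimum is $\OPT:=\max_\T\E[\fmax(A_P)]$, and the gap is $\OPT/\NA$. If $\NA=0$ then $\OPT=0$, and we ignore this case.

A \emph{weighting} $w$ assigns a non-negative number to each internal node of $\T$. Different nodes with the same element may have different weights. We write $w(S)$ for the total weight of a set of nodes, and $\bar w(P):=\sum_{v\in P}p_v w(v)$ for the \emph{mean} of a path. Reaching $v$ is independent of the status of $e_v$, so
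\begin{equation}\label{eq:mean}
\E[w(A_P)]=\E[\bar w(P)].
\end{equation}

\paragraph{Large and Small Elements.}
For $\delta>0$, let $L_\delta:=\{e: f(e)>1+\delta\}$ be the set of \emph{large} elements.

\begin{lemma}\label{lem:large}
If a set $S$ satisfies $\E[\max_{e\in A\cap S}f(e)]\le1$, where an empty maximum is $0$, then
$\sum_{e\in S\cap L_\delta}p_ef(e)\le 1+1/\delta$.
Consequently, if $\NA=1$, then every adaptive strategy satisfies
\begin{equation}\label{eq:large}
\E\Big[\sum_{e\in A_P\cap L_\delta}f(e)\Big]\le 1+1/\delta.
\end{equation}
\end{lemma}
\begin{proof}
By Markov's inequality, $S\cap L_\delta$ has no active element with probability at least $\delta/(1+\delta)$. So each $e\in S\cap L_\delta$ is the only active element of this set with probability at least $p_e\delta/(1+\delta)$. These events are disjoint, which gives $1\ge\frac{\delta}{1+\delta}\sum_{e\in S\cap L_\delta}p_ef(e)$. For~\eqref{eq:large}, apply this to every path and use~\eqref{eq:mean}.
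\end{proof}

The small elements are handled by a standard exponential martingale.

\begin{lemma}\label{lem:mgf}
Let $w_1,\dots,w_W$ be weightings and let $\lambda>0$. Suppose that $\sum_{v\in P}p_v(e^{\lambda w_i(v)}-1)\le M$ for every $i$ and every path $P$. Then
$\E[\max_i w_i(A_P)]\le(\ell+M)/\lambda$.
\end{lemma}
\begin{proof}
Fix $i$. The ratio $e^{\lambda w_i(A_P)}/\prod_{v\in P}\big(1+p_v(e^{\lambda w_i(v)}-1)\big)$ has one factor for each visited node, and each factor has conditional mean one given the past. So the ratio has mean one. Its denominator is at most $e^M$, and hence $\E[e^{\lambda w_i(A_P)}]\le e^M$. By Jensen's inequality,
$\exp(\lambda\,\E[\max_i w_i(A_P)])\le\sum_i\E[e^{\lambda w_i(A_P)}]\le We^M$.
\end{proof}

To check the hypothesis we use the following consequence of convexity:
\begin{equation}\label{eq:convex}
e^{\lambda x}-1\le (x/h)\,e^{\lambda h}\qquad\text{for } 0\le x\le h.
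\end{equation}

\begin{corollary}\label{cor:mgf}
Let $\delta=1/\ln\ell$ and $1\le\mu\le\ell^{o(1)}$. If $w_i(v)\le1+\delta$ and $\bar w_i(P)\le\mu$ for all $i$, $v$ and $P$, then $\E[\max_i w_i(A_P)]\le(1+o(1))\,\ell/\ln\ell$.
\end{corollary}
\begin{proof}
Take $\lambda=(\ln\ell-\ln\mu-\ln\ln\ell)/(1+\delta)=(1-o(1))\ln\ell$. By~\eqref{eq:convex}, Lemma~\ref{lem:mgf} applies with $M=\mu e^{\lambda(1+\delta)}=\ell/\ln\ell$.
\end{proof}

\section{Maxima of Submodular Functions}

This section proves Theorems~\ref{thm:main} and~\ref{thm:alg}. The main step replaces a submodular function by a weighting, with guarantees that hold on each path separately.

\begin{lemma}\label{lem:linear}
Let $g$ be non-negative and submodular, let $\theta\in(0,1]$, and let $\T$ be a strategy. Suppose that $\E[g^{\max}(A\cap S)]\le1$ for every feasible $S$. Then there is a weighting $w$ with $w(v)\le g(e_v)$ for all $v$, such that for every path $P$:
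\begin{enumerate}
\item[(i)] $\bar w(P)\le1/\theta$;
\item[(ii)] $(1-\theta)\,g(O)\le 1+w(O)$ for every $O\sse P$.
\end{enumerate}
If $g$ is monotone, the factor $1-\theta$ in (ii) can be omitted.
\end{lemma}

\subsection{Adaptivity Gap Upper Bound}

We need the following sampling lemma.

\begin{lemma}[\cite{BFNS14}, Lemma 2.2]\label{lem:bfns}
Let $h$ be non-negative and submodular. If a random set $J$ contains each element with probability at most $\theta$, with arbitrary correlations, then $\E[h(J)]\ge(1-\theta)\,h(\emptyset)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Let $R$ be an auxiliary random set that contains each element $e$ independently with probability $\theta p_e$. All expectations in this proof are over $R$. Fix a path $P$ with nodes $v_1,\dots,v_m$ and elements $e_1,\dots,e_m$. Starting from $J_0=\emptyset$, define
\[
J_t:=\begin{cases}J_{t-1}\cup\{e_t\}&\text{if } e_t\in R\text{ and } g_{J_{t-1}}(e_t)>0,\\ J_{t-1}&\text{otherwise,}\end{cases}
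\qquad\qquad
w(v_t):=\E\big[g_{J_{t-1}}(e_t)^+\big],
\]
where $x^+=\max\{x,0\}$. The number $w(v_t)$ depends only on $e_1,\dots,e_t$, so it is the same for every path through $v_t$. Submodularity gives $w(v_t)\le g(e_t)$.

Let $J=J_m$. The event $e_t\in R$ is independent of $J_{t-1}$. Summing the increments of $g$, we get
\begin{equation}\label{eq:greedy}
\theta\,\bar w(P)=\E[g(J)]\le\E[g^{\max}(R\cap P)]\le1.
\end{equation}
The last step holds because $P$ is a fixed feasible set, $g^{\max}$ is monotone, and $R$ can be coupled to be a subset of a copy of $A$. This proves (i).

Now fix $O\sse P$. By submodularity and $J_{t-1}\sse J$,
\[
g(O\cup J)\le g(J)+\sum_{e_t\in O\setminus J}g_J(e_t)\le g(J)+\sum_{e_t\in O}g_{J_{t-1}}(e_t)^+ .
\]
Together with~\eqref{eq:greedy}, this gives $\E[g(O\cup J)]\le1+w(O)$. If $g$ is monotone, the left side is at least $g(O)$. In general it is at least $(1-\theta)g(O)$, by Lemma~\ref{lem:bfns} applied to $h(S)=g(O\cup S)$.
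\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Write $f=\max_{i\le W}f_i$, scale so that $\NA=1$, and let $\T$ be optimal. Set $\theta=\delta=1/\ln\ell$. Since $f_i\le f$, Lemma~\ref{lem:linear} applies to each $f_i$. Let $w_i$ be the resulting weighting, changed to zero at the nodes that probe large elements. Then $w_i(v)\le1+\delta$ and $\bar w_i(P)\le\ln\ell$.

For any $i$ and any $O\sse A_P$, submodularity and part (ii) applied to $O\setminus L_\delta$ give
\[
f_i(O)\le f_i(O\setminus L_\delta)+\sum_{e\in O\cap L_\delta}f_i(e)
\le\frac{1+w_i(A_P)}{1-\theta}+\sum_{e\in A_P\cap L_\delta}f(e).
\]
Maximize over $i$ and $O$, and take expectations. By Corollary~\ref{cor:mgf} and~\eqref{eq:large},
\[
\OPT\le\frac{1+(1+o(1))\,\ell/\ln\ell}{1-\theta}+1+\ln\ell=(1+o(1))\frac{\ell}{\ln\ell}.\qedhere
\]
\end{proof}

\begin{remark}
For $W=1$, one can combine Lemma~\ref{lem:linear} directly with~\eqref{eq:mean}. For monotone functions, $\theta=1$ recovers the bound of $2$ from~\cite{BSZ19}. For general ones, $\theta=\sqrt2-1$ gives $(1+1/\theta)/(1-\theta)=3+2\sqrt2$, a constant that we do not claim is optimal.
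\end{remark}

\subsection{Adaptivity Gap Lower Bound}\label{sec:tree}

We use the tree instance of~\cite{GNS17} with different parameters. The elements are the edges of a complete $k$-ary tree of depth $d$, each active with probability $p$. The objective is $f(S)=\max_Q|Q\cap S|$, where $Q$ ranges over the root-leaf paths of this tree. The width and the number of elements are both at most $2k^d$.

The \emph{descent} strategy probes the $k$ edges below its current vertex and moves down an active one, or an arbitrary one if none is active. It makes $kd$ probes and has expected value at least $d(1-e^{-kp})$.

Choose
\[ d=\Big\lfloor\frac{\ell}{\ln\ell+3\ln\ln\ell}\Big\rfloor,\qquad k=\lceil d\ln^2d\rceil,\qquad p=\frac1{d\ln d}. \]
For large $W$ we have $2k\le\ell\ln^3\ell$, and so $2k^d\le W$. Call a set of edges feasible if their upper endpoints all lie on one root-leaf path $Q$. The descent obeys this constraint and $kp\ge\ln d$, so $\OPT\ge d-1$. On the other hand, any root-leaf path contains at most one edge outside $Q$ from such a set. Hence $\NA\le1+dp=1+o(1)$. As $d=(1-o(1))\ell/\ln\ell$, this completes the proof of Theorem~\ref{thm:main}.

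\subsection{Finding a Non-Adaptive Strategy}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
As in~\cite{GNS17}, we generate two kinds of candidates and return the one with the highest score.
\begin{itemize}
\item For each $i\le W$, let $S_i$ be the oracle's answer for the weights $p_ea_i(e)$. Its score is $\sum_{e\in S_i}p_ea_i(e)$.
\item For each $t\in\{f(e):e\in X\}$, let $T_t$ be the oracle's answer for the weights $p_ef(e)\one[f(e)\ge t]$. Its score is $\E[\max_{e\in A\cap T_t}f(e)]$, which can be computed exactly after sorting.
\end{itemize}
The score of a candidate is at most its value. If all scores are zero, then every $a_i$ has mean zero on every feasible set, and $\OPT=0$. Otherwise, scale so that the highest score is $1$, and let $\delta=1/\ln\ell$.

The first kind of candidate shows that $\sum_{e\in S}p_ea_i(e)\le\alpha$ for all $i$ and all feasible $S$. If $L_\delta\neq\emptyset$, apply Lemma~\ref{lem:large} to $T_t$ with $t=\min_{e\in L_\delta}f(e)$. The oracle's guarantee then gives $\sum_{e\in S\cap L_\delta}p_ef(e)\le\alpha(1+\ln\ell)$ for all feasible $S$. Use~\eqref{eq:mean} for the large elements, and Corollary~\ref{cor:mgf} for the weightings $w_i(v)=a_i(e_v)\one[e_v\notin L_\delta]$. We get
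\[ \OPT\le\alpha(1+\ln\ell)+(1+o(1))\frac{\ell}{\ln\ell}=(1+o(1))\frac{\ell}{\ln\ell}.\qedhere \]
\end{proof}

\section{XOS Functions under Matroid Constraints}

We turn to Theorem~\ref{thm:matroid}. Let $f=\max_{i\le W}a_i$, and let the feasible sets be the common independent sets of $\kappa$ matroids. Scale so that $\NA=1$, fix an optimal tree $\T$, and fix $\eps\in(0,\frac14)$.

An element $e$ is \emph{heavy for $i$} if $a_i(e)\ge\frac12+\eps$. A \emph{group} is a non-empty set whose elements are all heavy for the same $i$. Let
\[ \pi(S):=\Pr[\,|A\cap S|\ge2\,]. \]
Two active elements of one group are already worth more than $\NA$. The next lemma turns this observation into a restriction on the whole tree.

\begin{lemma}\label{lem:price}
There is a weighting $c$ such that every path $P$ satisfies $c(P)\le2\kappa\ln(1/\eps)$, and $\pi(S)\le c(S)$ for every group $S\sse P$.
\end{lemma}

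\subsection{Proof of Lemma~\ref{lem:price}}

The first ingredient is essentially the exchange argument of~\cite{KW12}. We prove it in the form we need.

\begin{claim}\label{clm:exchange}
Let $U$ be a feasible set with weights $y_u\ge0$. There is a weighting $c$ of $\T$ with the following properties on every path $P$. First, $c(P)\le\kappa\, y(U)$. Second, for every $S\sse P$ there is a set $D$ with $U\cap S\sse D\sse U$ such that $(U\setminus D)\cup S$ is feasible and $y(D)\le c(S)$.
\end{claim}
\begin{proof}
It suffices to treat one matroid. For $\kappa$ matroids, add the weightings and take the union of the sets $D$.

For an independent set $Q$, let $\loss(Q)$ be the minimum of $y(D)$ over all $D$ such that $U\cap Q\sse D\sse U$ and $(U\setminus D)\cup Q$ is independent. Then $\loss(\emptyset)=0$ and $\loss(Q)\le y(U)$. Let $U_t=\{u\in U:y_u>t\}$. The greedy algorithm in the matroid contracted by $Q$ shows that the largest possible value of $y(U\setminus D)$ is $\int_0^\infty(\operatorname{rank}(U_t\cup Q)-|Q|)\,dt$. Therefore, if $e\notin Q$ and $Q\cup\{e\}$ is independent,
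\begin{equation}\label{eq:span}
\loss(Q\cup\{e\})-\loss(Q)=\int_0^\infty\one[e\in\operatorname{span}(U_t\cup Q)]\,dt .
\end{equation}
This quantity is non-negative and non-decreasing in $Q$.

Let $c(v)$ be the value of~\eqref{eq:span} when $e=e_v$ and $Q$ is the set of elements probed before $v$. Telescoping gives $c(P)=\loss(P)\le y(U)$. For $S\sse P$, insert the elements of $S$ in path order, starting from the empty set. The increment of $\loss$ at $v$ is at most $c(v)$, because~\eqref{eq:span} is monotone in $Q$. Hence $\loss(S)\le c(S)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
A \emph{packing} is a family of disjoint groups whose union is feasible. Choose a packing $S_1,\dots,S_N$ that maximizes $\Phi:=\sum_j\pi(S_j)$, and let $U$ be its union. The groups are disjoint, so with probability at least $1-e^{-\Phi}$ one of them has two active elements. Thus
\[ 1\ge\val(U)\ge(1+2\eps)(1-e^{-\Phi}). \]
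It follows that $e^{-\Phi}\ge2\eps/(1+2\eps)\ge\eps$, that is, $\Phi\le\ln(1/\eps)$.

Order each group arbitrarily. For $u\in S_j$, let $y_u$ be the probability that $S_j$ has at least two active elements and $u$ is one of the first two. Then $y(U)=2\Phi$. If $S_j$ has two active elements but $S_j\setminus D$ does not, then one of the first two lies in $D$. Hence, for every $D$,
\[ \pi(S_j\setminus D)\ge\pi(S_j)-y(D\cap S_j). \]

Take $c$ from Claim~\ref{clm:exchange}, so that $c(P)\le2\kappa\ln(1/\eps)$. Given a group $S\sse P$, let $D$ be the set provided by the claim. The group $S$ and the non-empty sets $S_j\setminus D$ form a packing, whose total is at least $\Phi-y(D)+\pi(S)$. Since $\Phi$ is maximal, $\pi(S)\le y(D)\le c(S)$.
\end{proof}

\subsection{Adaptivity Gap Upper Bound}

Take $c$ from Lemma~\ref{lem:price}. Let $\rho:=\ell^{\eps-1}$, and assume that $W$ is large enough for $\rho\le1/12$. A node $v$ is \emph{cheap} if $c(v)\le\rho p_v$, and \emph{expensive} otherwise.

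\begin{claim}\label{clm:cheap}
Fix $i$ and a path $P$, and consider the cheap nodes of $P$ that are heavy for $i$. At most one of them has $p_v>2\rho$. The probabilities of those with $p_v\le2\rho$ sum to less than $10\rho$.
\end{claim}
\begin{proof}
Every set $S$ of these nodes satisfies $\pi(S)\le\rho\sum_{v\in S}p_v$. For two nodes with probabilities $p\ge p'>0$, this gives $pp'\le2\rho p$, and so $p'\le2\rho$. This proves the first statement.

Suppose the second statement fails. Adding nodes one at a time, we find disjoint sets $S,S'$ whose probabilities sum to $x,x'\in[4\rho,6\rho)$ respectively. Since $x,x'\le\frac12$,
\[
\tfrac9{16}\,xx'\le(1-e^{-x})(1-e^{-x'})\le\pi(S\cup S')\le\rho(x+x')\le\tfrac12\,xx',
\]
which is a contradiction.
\end{proof}

Set $w_i(v)=0$ if $e_v\in L_\eps$, or if $v$ is expensive, or if $e_v$ is heavy for $i$ and $p_v>2\rho$. At all other nodes set $w_i(v)=a_i(e_v)$. Let $N_{\exp}$ be the number of expensive nodes in $A_P$. By the first part of Claim~\ref{clm:cheap},
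\begin{equation}\label{eq:split}
f(A_P)\le\max_i w_i(A_P)+\sum_{e\in A_P\cap L_\eps}f(e)+(1+\eps)(N_{\exp}+1).
\end{equation}
An expensive node has $p_v<c(v)/\rho$, so~\eqref{eq:mean} gives $\E[N_{\exp}]\le2\kappa\ln(1/\eps)\,\ell^{1-\eps}$.

Now let $\lambda=(2-4\eps)\ln\ell$, and fix $i$ and a path $P$. For the nodes that are not heavy for $i$, use~\eqref{eq:convex} with $h=\frac12+\eps$, together with $\bar w_i(P)\le\val(P)\le1$. For the heavy nodes, use $w_i(v)\le1+\eps$ and the second part of Claim~\ref{clm:cheap}. We obtain
\[
\sum_{v\in P}p_v\big(e^{\lambda w_i(v)}-1\big)\le2e^{\lambda(1/2+\eps)}+10\rho\,e^{\lambda(1+\eps)}\le2\ell^{1-4\eps^2}+10\ell^{1-\eps}.
\]
Applying Lemma~\ref{lem:mgf} and~\eqref{eq:large} to~\eqref{eq:split} yields
\[
\OPT\le\frac{\ell+2\ell^{1-4\eps^2}+10\ell^{1-\eps}}{(2-4\eps)\ln\ell}+1+\frac1\eps+(1+\eps)\Big(2\kappa\ell^{1-\eps}\ln\frac1\eps+1\Big).
\]
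For fixed $\eps$ and $\kappa$, the right side is $(1+o(1))\,\ell/((2-4\eps)\ln\ell)$. Since $\eps$ can be arbitrarily small, the upper bound in Theorem~\ref{thm:matroid} follows.

\subsection{A Lower Bound for Cardinality Constraints}\label{sec:card}

Take the tree instance of \S\ref{sec:tree} with
\[ d=\Big\lfloor\frac{\ell}{2\ln\ell+4\ln\ln\ell}\Big\rfloor,\qquad k=\lceil d^2\ln^3d\rceil,\qquad p=\frac1{d^2\ln^2 d}, \]
and allow any $kd$ probes. For large $W$ we have $2k\le\ell^2\ln^4\ell$, so $2k^d\le W$. The descent again gives $\OPT\ge d-1$.

Every integer $z\ge0$ satisfies
\begin{equation}\label{eq:pairs}
z\le\one[z>0]+\binom z2 .
\end{equation}
Hence $f(A\cap S)$ is at most one plus the number of pairs in $A\cap S$ that lie on a common root-leaf path. An edge has fewer than $d$ edges above it, so a feasible set $S$ contains at most $kd^2$ pairs on a common path. Thus $\NA\le1+kd^2p^2=1+O(1/\ln d)$. As $d=(\frac12-o(1))\ell/\ln\ell$, this completes the proof of Theorem~\ref{thm:matroid}.

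\section{XOS Functions of Large Width}

We now prove Theorem~\ref{thm:all}. The case $W\le n$ follows from the upper bound in Theorem~\ref{thm:main} and the instance of \S\ref{sec:card}. So let $n\le W\le2^n$, and put
\[ \Lambda:=\frac{\ln n}{\ln\ln n},\qquad r:=\frac{\ln W}{\ln n}\in[1,n]. \]
We must show that the worst gap is $\Theta(\Lambda(1+\ln r))$. For bounded $n$ both quantities are $\Theta(1)$, so we may assume that $n$ is large.

\subsection{Adaptivity Gap Upper Bound}

Coefficients below $1/r$ can all be handled at once. For each of the remaining scales we use the following result.

\begin{theorem}[Li, Liu and Zhang~\cite{LLZ25}]\label{thm:llz}
Consider $n$ independently active elements, a prefix-closed constraint, and an XOS objective of any width whose coefficients all lie in $\{0,1\}$. The adaptivity gap is $O(\log n/\log\log n)$.
\end{theorem}

Scale so that $\NA=1$. Let $w_i(v)=a_i(e_v)\one[a_i(e_v)\le1/r]$. For $0\le j\le\lceil\log_2r\rceil$, define
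\[ g_j(S):=\max_i\big|\{e\in S:2^{-j}<a_i(e)\le2^{1-j}\}\big|. \]
Elements outside $L_1$ have all their coefficients at most $2$, so
\[ f(A_P)\le\sum_{e\in A_P\cap L_1}f(e)+\max_iw_i(A_P)+\sum_j2^{1-j}g_j(A_P). \]
The first term has expectation at most $2$, by~\eqref{eq:large}. For the second, take $\lambda=r\ln\ln n$. By~\eqref{eq:convex} with $h=1/r$, and since $\bar w_i(P)\le1$, Lemma~\ref{lem:mgf} applies with $M=r\ln n=\ell$. It bounds the expectation by $2\ell/\lambda=2\Lambda$. Finally, $g_j\le2^jf$, so the non-adaptive optimum for $g_j$ is at most $2^j$. Theorem~\ref{thm:llz} then gives $\E[2^{1-j}g_j(A_P)]=O(\Lambda)$ for each $j$. Altogether, $\OPT=O(\Lambda(1+\ln r))$.

\subsection{A Lower Bound for Cardinality Constraints}

\paragraph{Proof Idea.}
The instance has $s$ stages. In stage $j$, the adaptive strategy descends $4^j$ trees of depth $d$, whose elements have weight $4^{-j}$. The leaves it reaches determine, through codes, which trees count in later stages. It collects $\Omega(d)$ in every stage. A non-adaptive strategy can collect about $1$ in a stage, if it probes the trees that count. But the codes let it do this for only a short list of outcomes of the earlier stages, and with high probability these few outcomes have little value. So its total is $O(1)$.

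We need codes that are \emph{list-recoverable} (see, e.g.,~\cite{GI01}). The usual random construction suffices. The \emph{agreement} of a word $y\in[q]^m$ with a set $Z\sse[m]\times[q]$ is the number of positions $x$ with $(x,y_x)\in Z$.

\begin{lemma}\label{lem:code}
Let $N,m,b,q$ be positive integers with $b\ge3$, and let $\eta\in(0,1]$. Suppose that $q\ge(eb/\eta)^2N^{2/(\eta m)}$. Then there is a map $C:[N]\to[q]^m$ such that, for every $Z$ with $|Z|\le bm$, at most $2b/\eta$ messages have a codeword whose agreement with $Z$ is at least $\eta m$.
\end{lemma}
\begin{proof}
Choose all symbols independently and uniformly. It suffices to consider sets with $|Z|=bm$, and there are at most $(eq/b)^{bm}\le q^{bm}$ of them. For fixed $Z$, the agreement of one codeword is a sum of independent indicators with mean $bm/q$. By the Chernoff bound, it reaches $\eta m$ with probability at most
\[ \Big(\frac{eb}{\eta q}\Big)^{\eta m}\le\frac{q^{-\eta m/2}}{N}. \]
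Let $z=\lfloor2b/\eta\rfloor+1$. There are at most $N^z$ ways to choose $z$ distinct messages. So the probability that some $Z$ has agreement at least $\eta m$ with $z$ messages is at most $q^{bm-z\eta m/2}<1$.
\end{proof}

\paragraph{The Instance.}
Given integers $s\ge1$ and $d\ge2$, put
\[ D=sd,\qquad k=8D^6,\qquad K=k^d,\qquad b=D^3,\qquad \tau=\lceil\log_2D\rceil,\qquad m_j=4^j,\qquad u_j=4^{s-j}. \]
Note that $D\le2^\tau\le2D$. A \emph{history} of length $j$ is a sequence $H=(H_1,\dots,H_j)$ with $H_i\in[K]^{m_i}$. We write $H_{\le i}$ for its prefix of length $i$, and $\cH_j$ for the set of histories of length $j$. Then $|\cH_j|\le K^{2m_j}$.

For each $j\le s$ and $1\le t\le\tau_j:=\min\{\tau,j-1\}$, fix a code
\[ C_{j,t}:\cH_{j-t}\to[q_t]^{m_j},\qquad q_t:=\big\lceil30D^8K^{4/2^t}\big\rceil, \]
given by Lemma~\ref{lem:code} with $\eta=2^{-t}$. The lemma applies because $(eb2^t)^2\le30D^8$ and $|\cH_{j-t}|^{2/(\eta m_j)}\le K^{4/2^t}$.

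Stage $j$ has \emph{positions} $x\in[m_j]$ and \emph{labels} $\sigma\in\prod_{t\le\tau_j}[q_t]$; stage $1$ has only the empty label. For each triple $(j,x,\sigma)$ we create a separate complete $k$-ary tree of depth $d$, with leaves numbered by $[K]$. Each edge of this tree carries $u_j$ elements, each active with probability $1/(ku_j)$. So the probabilities on any one edge sum to $1/k$.

At position $x$ of stage $j$, a history $H$ of length at least $j-1$ \emph{selects} the tree with label
\[ \big(C_{j,t}(H_{\le j-t})_x\big)_{t\le\tau_j}. \]
Each history $H$ also defines a linear function $a_H$. For each stage $j$ up to the length of $H$ and each position $x$, consider the path from the root of the selected tree to the leaf $(H_j)_x$. The elements on this path get coefficient $1/m_j$ in $a_H$, and all other elements get zero. The objective is $f=\max_{H\in\cH_s}a_H$, and any $B:=Dk4^s$ elements may be probed.

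\begin{claim}\label{clm:adap}
$\OPT\ge(1-1/e)D$.
\end{claim}
\begin{proof}
Go through the stages in order. At stage $j$, the history so far selects one tree for each position. Descend each of these trees, probing all $ku_j$ elements on the edges below the current vertex and following an edge with an active element whenever there is one. Let $H_j$ record the leaves reached. The stage uses $m_jdku_j=dk4^s$ probes, so the total is $B$. Each step finds an active element with probability at least $1-1/e$. Hence each stage contributes at least $(1-1/e)d$ in expectation to $a_H$, where $H$ is the final history.
\end{proof}

\begin{claim}\label{clm:nonadap}
$\NA\le6$.
\end{claim}
\begin{proof}
Fix $S$ with $|S|\le B$. Let $R=A\cap S$, and let $R_j$ be the part of $R$ in stage $j$. The sets $R_j$ are independent, and $\E|R_j|\le B/(ku_j)=Dm_j$. We define three error terms, each with expectation at most $1$.

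\emph{Overfull stages.} Let $\mathcal B$ be the event that $|R_j|>bm_j$ for some $j$. By Markov's inequality, $\Pr[\mathcal B]\le sD/b=s/D^2$. Hence $\E[s\one_{\mathcal B}]\le1$.

\emph{Pairs.} Let $Y_j$ be $1/m_j$ times the number of pairs in $R_j$ that lie on a common root-leaf path of one tree, and let $Y=\sum_jY_j$. For a given element, the elements on its own edge and on the edges above it have total probability at most $d/k$. So $\E[Y_j]\le\E|R_j|\cdot d/(km_j)\le Dd/k$, and $\E[Y]\le D^2/k\le1$.

\emph{Listed histories.} For $t\le\tau_j$, let $Z_{j,t}$ be the set of pairs $(x,\sigma_t)$ over all trees $(j,x,\sigma)$ that contain an element of $R_j$. Then $|Z_{j,t}|\le|R_j|$. If $|R_j|\le bm_j$, let $\cL_{j,t}$ consist of the histories $G\in\cH_{j-t}$ for which $C_{j,t}(G)$ has agreement at least $2^{-t}m_j$ with $Z_{j,t}$. Otherwise let $\cL_{j,t}=\emptyset$. By Lemma~\ref{lem:code},
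\[ \sum_{j,t}|\cL_{j,t}|\le s\sum_{t\le\tau}2b\,2^t\le4sb\,2^\tau\le8D^5. \]
Define $V:=\sum_{j,t}\sum_{G\in\cL_{j,t}}a_G(R)$. The list $\cL_{j,t}$ depends only on $R_j$. For a fixed $G\in\cH_{j-t}$, the value $a_G(R)$ depends only on $R_1,\dots,R_{j-t}$ and has mean at most $(j-t)d/k\le D/k$. By independence, $\E[V]\le8D^5\cdot D/k=1$.

It remains to show that, for every outcome,
\begin{equation}\label{eq:pointwise}
f(R)\le3+s\one_{\mathcal B}+Y+V.
\end{equation}
Fix $H\in\cH_s$. Let $\phi_j$ be the fraction of positions in stage $j$ at which the tree selected by $H$ contains an element of $R$. Applying~\eqref{eq:pairs} to each selected tree shows that stage $j$ contributes at most $\phi_j+Y_j$ to $a_H(R)$. In particular $a_H(R)\le s+Y$, which settles the case where $\mathcal B$ occurs.

Suppose that $\mathcal B$ does not occur. Let $i$ be the length of the longest prefix of $H$ that belongs to some list, with $i=0$ if there is none. Then $i<s$, and stages $1,\dots,i$ together contribute at most $V$. For stage $i+1$ we use $\phi_{i+1}\le1$. For $j\ge i+2$, let $t=\min\{\tau,j-i-1\}$, so that $1\le t\le\tau_j$. The prefix $H_{\le j-t}$ has length greater than $i$, so it is not in $\cL_{j,t}$. At every position counted by $\phi_j$, the word $C_{j,t}(H_{\le j-t})$ agrees with $Z_{j,t}$. Hence $\phi_j<2^{-t}$. Summing over stages,
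\[ \sum_{j>i}\phi_j\le1+\sum_{t\ge1}2^{-t}+s2^{-\tau}\le3 . \]
Thus $a_H(R)\le V+3+Y$, which proves~\eqref{eq:pointwise} and the claim.
\end{proof}

\paragraph{Choosing the Parameters.}
Each stage has at most $\prod_{t\le\tau}q_t\le(31D^8)^\tau K^4$ labels, each tree has at most $2K$ edges, and $m_ju_j=4^s$. So the instance has at most $2s\,4^s(31D^8)^\tau K^5$ elements. Its width is at most $|\cH_s|\le K^{2\cdot4^s}$. Take
\[ s=1+\Big\lfloor\frac{\log_2r}{4}\Big\rfloor,\qquad d=\Big\lfloor\frac{\Lambda}{200}\Big\rfloor . \]
Then $4^s\le4\sqrt r\le4\sqrt n$. For large $n$ we have $d\ge2$, $D\le\ln^2n$ and $k\le\ln^{13}n$, and therefore $K\le n^{13/200}\le n^{1/15}$. Also $(31D^8)^\tau=\exp(O((\ln\ln n)^2))$. The number of elements is thus at most $n^{5/6}\exp(O((\ln\ln n)^2))\le n$. The logarithm of the width is at most $\frac8{15}\sqrt r\ln n\le\ln W$.

By Claims~\ref{clm:adap} and~\ref{clm:nonadap}, the gap is at least $(1-1/e)sd/6=\Omega(\Lambda(1+\ln r))$. This completes the proof of Theorem~\ref{thm:all}.

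\section{Conclusions}

For a maximum of $W$ linear or submodular functions, the adaptivity gap is asymptotically $\ln W/\ln\ln W$. For linear pieces, matroid constraints halve it, and the number of elements starts to matter only when the width is superpolynomial in $n$.

Two questions remain. First, do the upper bounds of Theorems~\ref{thm:matroid} and~\ref{thm:all} extend to submodular pieces? Our proofs of those bounds use coefficients that depend only on the element, whereas the weights of Lemma~\ref{lem:linear} also depend on the earlier probes. Second, what is the leading constant in Theorem~\ref{thm:all} when $W$ is much larger than $n$?

\end{document}
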